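# How many lags can one additive spline fit rank? Stone's constant of a mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CUREST rule of Yang, Xue, and Yang (2016) selects variables by ranking the components of a single additive spline fit. Its theory bounds Stone's identifiability constant by a quantity exponentially small in the number $d$ of candidates, which confines $d$ to the logarithmic scale. We determine the constant when the candidates are lags of a geometrically strong mixing series. Under a condition on bivariate densities only, it is either exponentially small or asymptotic to an identified multiple of $d^{-2k}$ for an integer $k\ge0$. Every case occurs. For nonlinear autoregressions with positive innovation density $k=0$, and CUREST is consistent with almost as many lags as observations. For $k\ge2$ and sufficiently fine splines, consistent selection by CUREST is possible if and only if $d^{2k-1}=o(n)$.

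**Keywords:** additive model; concurvity; CUREST; lag selection; over-differencing; strong mixing

**AMS Subject Classification:** 62G08; 62G20; 62M10

## 1. Introduction

A good fit of an additive regression function need not be a good fit of its components. The passage from one to the other rests on an inequality of Stone (1985). For $d$ lags of a stationary series $\{Z_t\}$, its best constant is

$$\kappa_d=\inf_{h_1,\dots,h_d}\frac{\mathsf{Var}\{\sum_{l=1}^d h_l(Z_{t-l})\}}{\sum_{l=1}^d\mathsf{Var}\{h_l(Z_{t-l})\}}.\tag{1}$$

This is the variance of the smallest additive principal component of Donnell, Buja, and Stuetzle (1994).

The BIC method of Huang and Yang (2004) was analysed for fixed $d$. Analyses of penalised methods, such as Yang, Yu, Wang, and Zhao (2018), apply Stone's inequality to small subsets of variables. In contrast, the Cumulative Ratios of Empirical Strengths Total (CUREST) method of Yang, Xue, and Yang (2016) fits all candidates at once without a penalty, so it depends on (1) in full. Its authors use a bound $\kappa_d\ge c\varepsilon_1^d$ with $\varepsilon_1<1/2$, and obtain consistency for $d\ll\log n$. We ask how fast $\kappa_d$ really decays, and how many lags one fit can therefore rank.

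The closest result is that of Guo and Zhang (2022), who show that for pairwise Gaussian variables $\kappa_d$ is the smallest eigenvalue of the ordinary correlation matrix. A bound free of $d$ is also known when the maximal correlation between disjoint sets of observations is uniformly below one (Bradley 2007, Chapter 8). For scalar Toeplitz matrices, eigenvalues of order $d^{-2k}$ go back to Kac, Murdock, and Szegő (1953) and Parter (1961). See Böttcher and Widom (2007) for the constants, Rambour and Seghier (2004) for inverse entries of order $d^{2k-1}$, and Serra (1999) for blocks of fixed size.

These works do not determine (1) for a general mixing series, where the answer can differ completely from the Gaussian one. We classify its behaviour and show that decay is always caused by hidden over-differencing of a transform of the series. We then prove a lower bound for the empirical norm that remains valid when $\kappa_d$ is far smaller than the sampling error of the Gram matrix. This yields the sharp limits $n^{1/3},n^{1/5},n^{1/7},\dots$ on the number of lags.

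Section 2 gives the model and Section 3 classifies $\kappa_d$. Sections 4 and 5 treat estimation and selection. Examples and a discussion follow in Sections 6 and 7, and proofs are collected in the appendix.

## 2. The model

Let $\{Z_t\}_{t\in\mathbb Z}$ be strictly stationary with a nondegenerate marginal law $\mu$ on $[0,1]$. Let $\mathbb H$ be the complex Hilbert space of mean-zero functions in $L_2(\mu)$, with norm $\|\cdot\|$. The responses satisfy

$$Y_t=m_0+\sum_{l=1}^{d}m_l(Z_{t-l})+\varepsilon_t,\qquad t=1,\dots,n,\tag{2}$$

where $d=d_n$ and the $m_l\in\mathbb H$ are real and do not depend on $n$. The set $S_0=\{l:m_l\ne0\}$ is finite and nonempty. Model (2) is an autoregression if $Z_t$ is a fixed one-to-one transform of $Y_t$, and a distributed lag model if $\{Z_t\}$ is exogenous.

For a finitely supported sequence $h=(h_l)$ in $\mathbb H$, write

$$L_t(h)=\sum_lh_l(Z_{t-l}),\qquad\tilde h(\theta)=\sum_lh_le^{il\theta}.$$

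The empirical norm is $\|x\|_{2,n}^2=n^{-1}\sum_{t=1}^n|x_t|^2$. The completed $\sigma$-fields of $\{Z_s:s\le t\}$ and $\{Z_s:s\ge t\}$ are $\mathcal F_t$ and $\mathcal F^t$. Frequencies are taken modulo $2\pi$, and $c,C$ denote positive constants free of $n$ and $d$.

## 3. Stone's constant of a time series

Two assumptions suffice for this section.

(A1) The strong mixing coefficients of $\{Z_t\}$ satisfy $\alpha(j)\le Ce^{-cj}$.

(A2) For $j\ne0$, the pair $(Z_0,Z_j)$ has a density $f_j$ with respect to $\mu\otimes\mu$, and $M=\sup_{j\neq0}\|f_j\|_{L_q(\mu\otimes\mu)}<\infty$ for some $q\in(2,\infty)$.

*Remark 3.1* Yang, Xue, and Yang (2016) bound the joint density of all $d$ predictors by constants free of $d$. For lags of one series and $d\to\infty$, this makes the law of the series absolutely continuous with respect to the iid uniform law. Both laws are shift invariant and the latter is ergodic, so they coincide. Some weakening such as (A2) is thus needed to allow any serial dependence.

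Define operators on $\mathbb H$ by $R_jg(z)=\mathsf E\{g(Z_0)\mid Z_j=z\}$ and $F(\theta)=\sum_{j\in\mathbb Z}R_je^{-ij\theta}$. The latter is an operator form of the generalised spectra of Hong (1999) and Dette, Hallin, Kley, and Volgushev (2015). It is nonnegative. If $\varphi(\theta)$ is the bottom of its spectrum, then

$$\mathsf E|L_0(h)|^2=\frac1{2\pi}\int\langle F\tilde h,\tilde h\rangle\,d\theta\ \ge\ Q(h):=\frac1{2\pi}\int\varphi\|\tilde h\|^2d\theta.\tag{3}$$

Let $\Lambda_k$ be the infimum of $\int|u^{(k)}|^2/\int|u|^2$ over nonzero $u\in C_c^\infty(0,1)$. Thus $\Lambda_0=1$ and $\Lambda_1=\pi^2$.

**THEOREM 3.1** *Under* (A1) *and* (A2), *exactly one of the following holds.*

(i) *The function $\varphi$ has finitely many zeros $\theta_s$, and $\varphi(\theta)\sim b_s(\theta-\theta_s)^{2k_s}$ at each, with $b_s>0$ and an integer $k_s\ge1$. Put $k=\max k_s$ and $b=\min\{b_s:k_s=k\}$, or $k=0$ and $b=\min\varphi$ if there are no zeros. Then*

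$$\lim_{d\to\infty}d^{2k}\kappa_d=b\Lambda_k.$$

(ii) *The function $\varphi$ vanishes identically. Then $\kappa_d\le Ce^{-cd}$, and $\sum_{l\in\mathbb Z}v_l(Z_{t-l})=0$ a.s. for some $v_l\in\mathbb H$, not all zero, with $\|v_l\|\le Ce^{-c|l|}$.*

We call $k$ the *order* of the series, with $k=\infty$ in case (ii). Rates such as $d^{-1}$, $d^{-3}$ or $e^{-\sqrt d}$ are impossible. The next theorem explains what a positive order means.

**THEOREM 3.2** *Assume* (A1) *and* (A2).

(i) *The order is nonzero if and only if $v(Z_t)=U_t-\omega U_{t-1}$ for some nonzero $v\in\mathbb H$, some complex $\omega$ with $|\omega|=1$, and some stationary square integrable $\{U_t\}$.*

(ii) *If $\mathcal F_0\cap\mathcal F^1$ is trivial, then $\inf_d\kappa_d>0$. This covers every $r$-step Markov chain for which the law of $(Z_1,\dots,Z_{2r})$ is equivalent to $\mu^{\otimes2r}$.*

## 4. Additive spline estimation

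Let $\mathbb G\subset\mathbb H$ consist of the centred splines of degree $p-1\ge1$ with $N=N_n$ interior knots. The estimator $(\hat m_0,\hat m_1,\dots,\hat m_d)$ minimises $\|Y-c_0-L(h)\|_{2,n}$ over real $c_0$ and real $h\in\mathbb G^d$. Centring by $\mu$ is only a convention, since the intercept absorbs constants. We add three assumptions.

(A3) The law $\mu$ has a density bounded away from zero and infinity, and the ratio of the largest to the smallest knot spacing is bounded.

(A4) As $n\to\infty$, $d\to\infty$, $N\to\infty$ and $N(d+N)\log^{12}n=o(n)$.

(A5) One of the following holds.

- (a) The order is zero, and the $\varepsilon_t$ are martingale differences with bounded conditional variances, for a filtration to which $\{Z_t\}$ is adapted.
- (b) Given the whole series $\{Z_t\}$, the $\varepsilon_t$ are centred and uncorrelated with bounded variances.

*Remark 4.1* We use (A3) only through two standard facts (de Boor 2001):

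$$\|h\|_\infty^2\le CN\|h\|^2\quad(h\in\mathbb G),\qquad\rho_n:=\max_{l\in S_0}\operatorname{dist}(m_l,\mathbb G)\to0.\tag{4}$$

If the $m_l^{(p-1)}$ are Lipschitz, then $\rho_n=O(N^{-p})$.

**THEOREM 4.1** *Assume* (A1)–(A5) *and $k<\infty$. With probability tending to one the fit is unique. Moreover,*

$$\max_{1\le l\le d}\|\hat m_l-m_l\|^2=O_P(u_n^2),\qquad u_n^2=\frac{d(N+\log^2n)}n+\max(1,d^{2k-1})\Big(\frac1n+\rho_n^2\Big),$$

*while $\max_{l\in S_0}\|\hat m_l-m_l\|^2=O_P(dN/n+\rho_n^2)$.*

The significant components are thus estimated consistently at every finite order. The danger lies in the redundant ones.

## 5. Selection of significant lags

The empirical strength $\hat\lambda_l$ is the sample variance of $\hat m_l(Z_{t-l})$. With $\hat\lambda_{q_1}\ge\dots\ge\hat\lambda_{q_d}$, CUREST selects

$$\hat S=\{q_l:\hat r_l>a_n\},\qquad\hat r_l=\frac{\hat\lambda_{q_l}}{\hat\lambda_{q_1}+\dots+\hat\lambda_{q_l}}.$$

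**THEOREM 5.1** *Under the conditions of Theorem* 4.1, *if $a_n\to0$ and $u_n^2/a_n\to0$, then $P(\hat S=S_0)\to1$.*

*Remark 5.1* For $k=0$, a slowly growing $N$ permits every $d=o(n/\log^{12}n)$. This is optimal up to the logarithm, because a unique fit requires $d<n$.

For the converse, call a fixed sequence $v=(v_0,\dots,v_j)$ in $\mathbb H$ a *critical filter* if, at some $\theta_0$,

$$\tilde v(\theta_0)\ne0\quad\text{and}\quad\langle F(\theta)\tilde v(\theta),\tilde v(\theta)\rangle=O(|\theta-\theta_0|^{2k}).$$

The proof of Theorem 3.1 constructs one whenever $1\le k<\infty$. We require the splines to resolve it.

(A6) Some critical filter satisfies $\max_i\operatorname{dist}(v_i,\mathbb G)=O(d^{-k})$.

This holds if the $v_i^{(p-1)}$ are Lipschitz and $N\ge d^{k/p}$. It holds for every $N$ if the ordinary spectral density of $\{Z_t\}$ has a zero of order $2k$, since the single function $z-\mathsf EZ_0$ is then a critical filter.

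**THEOREM 5.2** *Assume* (A1)–(A4), (A6) *and $2\le k<\infty$. Let the $\varepsilon_t$ be iid $N(0,\sigma^2)$ with $\sigma>0$, independent of $\{Z_t\}$. Then for every threshold, data-driven or not,*

$$P(\hat S=S_0)\le2\Phi\Big(C\sqrt{n/d^{2k-1}}\Big)-1+o(1),$$

*where $\Phi$ is the standard normal distribution function. If also $\rho_n^2=O(1/n)$, then some threshold makes CUREST consistent if and only if*

$$d=o\big(n^{1/(2k-1)}\big).$$

*Remark 5.2* For smooth components, $N\asymp n^{1/(2p)}$ gives $\rho_n^2=O(1/n)$. Assumption (A4) then allows every $d=o(n^{3/4}/\log^{12}n)$, so both sides of the transition are covered. The proof shows that the ranking itself fails. A BIC search along that ranking, as in the implementation of Yang, Xue, and Yang (2016), cannot repair it.

## 6. Examples

### 6.1. AR models

Consider a stationary additive autoregression whose iid innovations have mean zero, finite variance and a positive density. Let $Z_t=\Psi(Y_t)$, where $\Psi$ is the marginal distribution function, so that $\mu$ is uniform. Under (A1) and (A2), Theorem 3.2 gives $k=0$, and (A5)(a) holds.

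Both assumptions hold for bounded regression functions and Gaussian innovations. Doeblin's condition gives (A1). The conditional and marginal densities of $Y_j$ are mixtures of normal densities with bounded means and a common variance. Their ratio is therefore at most $Ce^{C|y|}$, which gives (A2).

### 6.2. Regression models

Exogenous series realise all the remaining cases.

**PROPOSITION 6.1** *Among series satisfying* (A1), (A2) *and the density condition in* (A3), *there are:*

(i) *for each integer $k\ge1$, a series of order $k$ whose ordinary spectral density has a zero of order $2k$;*

(ii) *for each integer $k\ge1$, a serially uncorrelated series of order $k$;*

(iii) *a series with $4^{-d}/(5d)\le\kappa_d\le2^{2-d}$ for all $d$.*

By (i), every transition in Theorem 5.2 occurs. By (ii), the correlogram cannot reveal the order, in contrast to the Gaussian case.

## 7. Discussion

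Under (A1) and (A2), an exponential loss in Stone's inequality occurs only when the series obeys an exact additive identity. Otherwise one integer governs the loss, and for the usual autoregressions the loss is bounded.

Some questions remain open. For $k=1$, Theorem 5.1 reaches $d=o(n/\log^{12}n)$ when $\rho_n=0$, but only $d=o\{(n/\log^{12}n)^{2p/(2p+1)}\}$ when $\rho_n\asymp N^{-p}$. We do not know whether the latter restriction is necessary. We make no selection claim for $k=\infty$, and have not studied the effect of estimating the transform $\Psi$.

## Appendix

### A.1. Technical lemmas

Assumptions (A1) and (A2) are in force in Sections A.1–A.5. For a function $X$ of the series, $X_t$ denotes its shift and $\|X\|_s$ its $L_s$ norm. Let $\mathcal U$ be the space of centred variables that have a moment of order greater than two and are measurable for *both* $\mathcal F_0$ and $\mathcal F^0$. The shifts of such a variable mix as fast as $\{Z_t\}$.

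If $X$ is measurable for a $\sigma$-field whose mixing coefficient with $\mathcal A$ is $\alpha$, then by McLeish (1975),

$$\|\mathsf E(X\mid\mathcal A)-\mathsf EX\|_s\le C\alpha^{1/s-1/s'}\|X\|_{s'},\qquad1\le s\le s'\le\infty.\tag{5}$$

Summing covariances gives

$$\mathsf E\Big|\sum_lc_lX_{-l}\Big|^2\le C_s\|X\|_s^2\sum_l|c_l|^2,\qquad X\in\mathcal U,\ s>2.\tag{6}$$

**Lemma A.1** *For $j\ne0$, $R_j$ is compact, and $\|R_jh\|_s\le Ce^{-c|j|}\|h\|$ for each fixed $s\in[2,q)$. Hence $F$ is holomorphic in a strip around the real axis, and $F-I$ is compact there.*

*Proof* The operator has kernel $f_j-1\in L_q$, so it is Hilbert–Schmidt. This kernel maps $L_{q/(q-1)}$ to $L_q$ with norm at most $M+1$. By (5), it maps $L_\infty$ to $L_1$ with norm at most $C\alpha(|j|)$. The Riesz–Thorin theorem bounds its norm from $L_{s/(s-1)}$ to $L_s$ by $Ce^{-c|j|}$, and $s/(s-1)\le2$. ■

**Lemma A.2** *Let $X\in\mathcal U$, $|\omega|=1$ and $\mathsf E|\sum_{l=0}^{m-1}\omega^lX_{-l}|^2=o(m)$. Then $X_t=U_t-\omega U_{t-1}$, where $U_0\in\mathcal U$ is $\mathcal F^1$-measurable.*

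*Proof* Following Gordin (1969), put $U_t=-\sum_{j\ge1}\omega^{-j}\mathsf E(X_{t+j}\mid\mathcal F_t)$. By (5), the series converges in $L_s$ for some $s>2$. The variables $D_t=X_t-U_t+\omega U_{t-1}$ are stationary martingale differences. Telescoping gives

$$m\,\mathsf E|D_0|^2=\mathsf E\Big|\sum_{l=0}^{m-1}\omega^lD_{-l}\Big|^2=o(m),$$

so $D_t=0$. Consequently $U_0=-\sum_{j=1}^m\omega^{-j}X_j+\omega^{-m}U_m$. By (5), $\mathsf E(U_m\mid\mathcal F_t)\to0$ in $L_2$ for each $t$, so $U_m\to0$ weakly. Thus $U_0$ is a weak limit of elements of the closed subspace $L_2(\mathcal F^1)$. ■

The next lemma removes the zeros of $F$ one at a time, as in matrix spectral factorisation, while preserving the mixing.

**Lemma A.3** *Let $k<\infty$. There are a finite-dimensional space $\mathbb D\subset\mathbb H\cap L_s(\mu)$ with $s>2$, a linear map $W:\mathbb D\to\mathcal U$, and an operator polynomial $A$ in $e^{i\theta}$, with the following properties. Each $A(\theta)$ maps $\mathbb D$ into itself and is the identity on $\mathbb D^\perp$. If $P$ is the orthogonal projection on $\mathbb D$, $Tg=g(Z_0)+W(Pg)$, and $\tilde g=A\tilde h$, then*

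$$L_t(h)=\sum_l(Tg_l)_{t-l},\qquad c\sum_l\|g_l\|^2\le\mathsf E|L_0(h)|^2\le C\sum_l\|g_l\|^2.\tag{7}$$

*Proof* Start from $\mathbb D=\{0\}$ and $A=I$. We maintain every property except the inequalities. At each stage define $F_T$ by

$$\langle F_T(\theta)g,h\rangle=\sum_je^{-ij\theta}\,\mathsf E\{(Tg)_0\overline{(Th)_j}\}.$$

By (5), $F_T-F$ is continuous in $\theta$ and of finite rank. The identity in (7) gives $F=A^*F_TA$. If every $F_T(\theta)$ is injective, then compactness of $F_T-I$ and continuity give $cI\le F_T\le CI$, which proves (7).

Otherwise let $F_T(\theta_0)v=0$ with $\|v\|=1$, and put $\omega=e^{-i\theta_0}$. Testing against $h\perp\mathbb D$ shows that

$$v+\sum_{j\ne0}\omega^jR_jv+\sum_j\omega^j\mathsf E\{W(Pv)\mid Z_j=\cdot\,\}\in\mathbb D.$$

By Lemma A.1 and (5), $v$ has a moment of order greater than two. So $X=Tv$ belongs to $\mathcal U$. Its spectral density vanishes at $\theta_0$, and Lemma A.2 gives $X_t=U_t-\omega U_{t-1}$. Put $T'h=Th+\langle h,v\rangle(U_0-X_0)$. Then

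$$(Th)_t=(T'h)_t-\omega\langle h,v\rangle(T'v)_{t-1}.$$

We therefore replace $T$ by $T'$, add $v$ to $\mathbb D$, and multiply $A$ on the left by $I-e^{i(\theta-\theta_0)}\langle\cdot,v\rangle v$.

It remains to show that this stops. Each factor is invertible away from its own frequency. When a frequency $\theta_0$ is first used, $A(\theta_0)$ is thus invertible, and so $\varphi(\theta_0)=0$. Suppose $\theta_0$ has been used $r_0$ times. By $F=A^*F_TA$, the compression of $F(\theta)$ to $\mathbb D$ has determinant $O(|\theta-\theta_0|^{2r_0})$. At most $\dim\ker F(\theta_0)$ of its eigenvalues tend to zero as $\theta\to\theta_0$, and each is at least $\varphi(\theta)\ge c|\theta-\theta_0|^{2k}$. Hence $r_0\le k\dim\ker F(\theta_0)<\infty$. ■

Put $\gamma=\lceil\log^2n\rceil$. Call a quantity *negligible* if it is $O(n^{-a})$ for every $a$.

**Lemma A.4** *Let the random matrix $\xi_i$ be measurable for both $\mathcal F^{s_i}$ and $\mathcal F_{t_i}$, where $s_i\le t_i\le s_{i+1}-\gamma$. Suppose $\|\xi_i\|\le B$, where $B\ge1$, and that $B$, the dimensions and the number of matrices are polynomially bounded in $n$. If $\sum\mathsf E\xi_i\xi_i^*$ and $\sum\mathsf E\xi_i^*\xi_i$ have norms at most $\nu^2$, then, except with negligible probability,*

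$$\Big\|\sum_i(\xi_i-\mathsf E\xi_i)\Big\|\le C(\nu\log n+B\log^2n).$$

*Proof* Apply (5) entrywise. Given $\mathcal F_{t_{i-1}}$, the conditional means of $\xi_i$, $\xi_i\xi_i^*$ and $\xi_i^*\xi_i$ differ negligibly in $L_1$ from their means. Except with negligible probability, the centred sum is therefore within $1$ of a martingale with increments bounded by $2B$ and both predictable variations bounded by $\nu^2+1$.

By Tropp (2011, Corollary 1.3), the probability that these variation bounds hold and the martingale has norm at least $x$ is at most the sum of the two dimensions times

$$\exp\Big\{-\frac{x^2/2}{\nu^2+1+2Bx/3}\Big\}.$$

Take $x=\nu\log n+B\log^2n$. ■

### A.2. Proofs of Theorems 3.1 and 3.2

*The dichotomy.* At a zero $\theta_0$ of $\varphi$, zero is an isolated eigenvalue of $F(\theta_0)$ of finite multiplicity. By Rellich's theorem (Kato 1976, Chapter VII), the nearby spectrum of $F(\theta)$ consists of finitely many real analytic eigenvalue branches, with analytic unit eigenvectors. Locally $\varphi$ is their minimum.

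The branches are nonnegative. So either $\varphi$ vanishes near $\theta_0$, or $\theta_0$ is an isolated zero of the form stated in (i). The interior of the zero set is therefore closed. Connectedness and compactness of the circle give the dichotomy.

*Lower bound in case* (i). For $k=0$, use (3). For $k\ge1$, expand $h$ in an orthonormal basis of $\mathbb H$. It suffices to prove $\liminf d^{2k}Q(a)\ge b\Lambda_k$ for scalar unit vectors $a=(a_1,\dots,a_d)$. Take a subsequence along which $d^{2k}Q(a)$ has a finite limit.

For each zero $\theta_s$, consider the step function equal to $\sqrt d\,a_le^{il\theta_s}$ on $((l-1)/d,l/d]$. Along a further subsequence it converges weakly in $L_2[0,1]$ to some $u_s$. It follows that, for each $\xi$,

$$d^{-1/2}\tilde a(\theta_s+\xi/d)\to\psi_s(\xi):=\int_0^1u_s(x)e^{i\xi x}dx,$$

and the left side is bounded by one.

Since $\varphi(\theta)\ge c\min_s|\theta-\theta_s|^{2k}$, the mass of $|\tilde a|^2$ outside the $R/d$-neighbourhoods of the zeros is $O(R^{-2k})$. Letting $d$ and then $R$ tend to infinity gives $\sum_s\int|u_s|^2=1$. At every zero, $\liminf d^{2k}\varphi(\theta_s+\xi/d)\ge b\xi^{2k}$. Fatou's lemma yields

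$$\lim d^{2k}Q(a)\ge\frac b{2\pi}\sum_s\int_{\mathbb R}\xi^{2k}|\psi_s(\xi)|^2d\xi\ge b\Lambda_k.$$

The last step holds because $u_s$, extended by zero, lies in $H^k(\mathbb R)$, and hence in the $H^k$-closure of $C_c^\infty(0,1)$. In particular, for large $d$ and $h$ supported on $\{1,\dots,d\}$,

$$\sum_l\|h_l\|^2\le Cd^{2k}Q(h).\tag{8}$$

*Upper bound in case* (i). For $u\in C_c^\infty(0,1)$, put $a_l=u(l/d)e^{-il\theta_0}$. For every integer $j\ge0$ and continuous periodic $\beta$,

$$\frac{d^{2j-1}}{2\pi}\int|1-e^{i(\theta-\theta_0)}|^{2j}|\tilde a(\theta)|^2\beta(\theta)\,d\theta\to\beta(\theta_0)\int|u^{(j)}|^2.\tag{9}$$

For $\beta=1$ this follows from Parseval's identity for the $j$th differences of $u(l/d)$. The same statement for $j+1$ shows that the mass concentrates at $\theta_0$, which gives the general case.

Let $k\ge1$. Choose a zero $\theta_0$ and an eigenvalue branch asymptotic to $b(\theta-\theta_0)^{2k}$. Let $\tilde v$ be the Taylor polynomial of degree $k$, in the variable $e^{i\theta}$, of its unit eigenvector. The Taylor error is $O(|\theta-\theta_0|^{k+1})$. The triangle inequality for $\|F^{1/2}\cdot\|$ then gives $\langle F\tilde v,\tilde v\rangle\sim b(\theta-\theta_0)^{2k}$. Thus $v$ is a critical filter with $\|\tilde v(\theta_0)\|=1$.

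For large $d$, the sequence defined by $\tilde h=\tilde a\tilde v$ is supported in $\{1,\dots,d\}$. By (3) and (9),

$$\limsup d^{2k}\kappa_d\le b\int|u^{(k)}|^2\Big/\int|u|^2.$$

Now take the infimum over $u$. For $k=0$, use a constant unit vector $\tilde v$ and a frequency $\theta_0$ with $\langle F(\theta_0)\tilde v,\tilde v\rangle$ arbitrarily close to $b$.

*Case* (ii). On a smaller closed strip, the operators $F(\theta)-I$ form a norm-compact set of compact operators. We can thus split $\mathbb H$ into a finite-dimensional subspace and its orthogonal complement so that $\|F_{22}-I\|\le1/2$ on the strip.

The Schur complement $F_{11}-F_{12}F_{22}^{-1}F_{21}$ is a periodic holomorphic matrix. It is singular for real $\theta$, so its determinant vanishes identically. Solving over the field of fractions and clearing denominators gives a periodic holomorphic null vector $y\not\equiv0$.

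Then $\tilde v=(y,-F_{22}^{-1}F_{21}y)$ satisfies $F\tilde v=0$ and has geometrically decaying Fourier coefficients. By (3), $\sum_lv_l(Z_{t-l})=0$ a.s. Keeping the terms with $|l|<d/2$ and shifting the indices gives $\kappa_d\le Ce^{-cd}$. This proves Theorem 3.1. ■

*Proof of Theorem* 3.2. If $F(\theta_0)v=0$ with $v\ne0$, then $v=-\sum_{j\ne0}e^{-ij\theta_0}R_jv$. So $v(Z_0)\in\mathcal U$ by Lemma A.1, and Lemma A.2 gives the representation. Conversely, the representation makes $\sum_{l=0}^{m-1}\omega^lv(Z_{-l})$ bounded in $L_2$. Hence $\langle F(\theta_0)v,v\rangle=0$, where $\omega=e^{-i\theta_0}$.

The variable $U_0$ supplied by Lemma A.2 is centred, nonzero and $\mathcal F_0\cap\mathcal F^1$-measurable. This proves the first claim in (ii). For an $r$-step Markov chain, any such variable is a function of $(Z_{1-r},\dots,Z_0)$ and also of $(Z_1,\dots,Z_r)$. Equivalence to a product measure forces it to be constant. ■

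### A.3. The empirical norm

From now on (A3), (A4) and $k<\infty$ are also assumed. By (A4), $N\le\sqrt n$ for large $n$.

**Lemma A.5** *With probability tending to one, the sample variance of $h(Z_{t-l})$ is $\{1+o(1)\}\|h\|^2$, uniformly in $h\in\mathbb G$ and $1\le l\le d$.*

*Proof* Let $\mathbf b$ be the vector of an orthonormal basis of $\mathbb G\oplus\mathbb C$, so that $|\mathbf b|^2\le CN$ by (4). Apply Lemma A.4 to $\mathbf b\mathbf b^*(Z_{t-l})$ on each residue class of $t$ modulo $\gamma$. The total deviation is at most $C\gamma(\sqrt{nN}\log n+N\log^2n)=o(n)$. Take a union bound over $l$. ■

**Lemma A.6** *There is a nonrandom orthogonal projection $P_n$ of $\mathbb G$, with kernel of dimension at most $\dim\mathbb D$, such that with probability tending to one*

$$\|c_0+L(h)\|_{2,n}^2\ge c\Big\{Q(h)+\sum_l\|P_nh_l\|^2\Big\}\quad\text{for all }c_0\in\mathbb C,\ h\in\mathbb G^d.\tag{10}$$

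*If $k=0$, the term $|c_0|^2$ may be added inside the braces.*

*Proof* Put

$$K=\frac n{\log^{11}n},\qquad\eta=\frac{N\log^{12}n}n,\qquad\tau=n^{-2k-1}.$$

Then $(d+N)\eta\to0$, and $\eta\le n^{-1/3}$ for large $n$. Let $\mathbb D_1=\mathbb D\oplus\mathbb C$ and $\mathbb V=\mathbb G+\mathbb D_1$. The space $\mathbb V$ contains spline approximation errors, which need not obey (4). We first trim their peaks, using the iterative outlier removal idea of Dunagan and Vempala (2004).

*Step 1: trimming.* We construct $\Omega\subset[0,1]$ with $\mu(\Omega^c)\le C\eta$ such that, for $z\in\Omega$ and $f\in\mathbb V$,

$$|f(z)|^2\le K(\|f1_\Omega\|^2+\tau\|f\|^2),\qquad\sum_{0<|j|\le\gamma}P(Z_j\notin\Omega\mid Z_0=z)\le\gamma^{-2}.\tag{11}$$

Start from $\Omega_0=[0,1]$. Obtain $\Omega_{i+1}$ by deleting from $\Omega_i$ all points at which (11), with $\Omega_i$ in place of $\Omega$, fails. By monotone convergence, $\Omega=\bigcap_i\Omega_i$ satisfies (11).

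Let $\psi$ be the vector of an orthonormal basis of $\mathbb V$, and put $\Gamma_i=\tau I+\int_{\Omega_i}\psi\psi^*d\mu$. The first inequality fails exactly where $\psi^*\Gamma_i^{-1}\psi>K$. By concavity of $\log\det$,

$$\log\det\Gamma_i-\log\det\Gamma_{i+1}\ge\int_{\Omega_i\setminus\Omega_{i+1}}\psi^*\Gamma_i^{-1}\psi\,d\mu.$$

All deletions of this kind therefore have total measure at most $\dim\mathbb V\,\log(1+1/\tau)/K\le C_0\eta$.

All deletions of the second kind up to stage $i+1$ lie in the set where the second inequality fails for $\Omega_i$. By Hölder's inequality, $P(Z_j\notin\Omega_i\mid Z_0)$ has $L_q$ norm at most $M\mu(\Omega_i^c)^{1-1/q}$. So that set has measure at most $(2M\gamma^3)^q\mu(\Omega_i^c)^{q-1}$. Since $q>2$, this is at most $C_0\eta$ whenever $\mu(\Omega_i^c)\le2C_0\eta$ and $n$ is large. Induction gives $\mu(\Omega^c)\le2C_0\eta$.

*Step 2: concentration.* Let $\chi$ be the vector of a basis of $\mathbb V$ that is orthonormal for $\|f1_\Omega\|^2+\tau\|f\|^2$. Let $\mathbf W_0$ be the vector of images under $W$ of an orthonormal basis of $\mathbb D$. Let $V_t$ be the centred version of

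$$\big(\chi(Z_t)1_\Omega(Z_t),\ \mathbf W_t1\{|\mathbf W_t|^2\le K\}\big).$$

Then $|V_t|^2\le CK$ and $\mathsf E|V_t|^2\le CN$. Put $D=d+\deg A$, and let $x_t$ be the column vector $(1,V_{t-1},\dots,V_{t-D})$. By (3) and (6), $\|\mathsf Ex_0x_0^*\|\le C$.

Divide $1,\dots,n$ into blocks of length $m=D+\gamma$, discarding the remainder. For block $i$, let $I_i$ be the set of indices $t-l$ with $t$ in the block and $1\le l\le D$. Call the block *clean* if $Z_s\in\Omega$ for all $s\in I_i$. Let $M_i$ be the sum of $x_tx_t^*$ over the block if it is clean, and zero otherwise.

Parseval's identity bounds a convolution by its symbol, a device used for sample autocovariance matrices by Xiao and Wu (2012). Here it gives

$$\|M_i\|\le2m+2\sup_\theta\Big|\sum_{s\in I_i}V_se^{is\theta}\Big|^2.$$

Apply Lemma A.4 on residue classes modulo $\gamma$ and on a grid of $n^3$ frequencies. Since $Nm\le K$ for large $n$, all $\|M_i\|$ are at most $B=CK\log^8n=Cn/\log^3n$, except with negligible probability.

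Next apply Lemma A.4 to $M_i1\{\|M_i\|\le B\}$, for even and odd $i$ separately. Here $\nu^2\le CBn$, and the truncation changes the means negligibly. With probability tending to one,

$$\Big\|\sum_i(M_i-\mathsf EM_i)\Big\|\le Cn/\sqrt{\log n}.\tag{12}$$

We now bound the loss from unclean blocks. For a unit vector $a=(a_0,\dots,a_D)$ and $t$ in block $i$, we claim that, uniformly,

$$\sum_{s\in I_i}\mathsf E\big[|a^*x_t|^21\{Z_s\notin\Omega\}\big]=o(1).\tag{13}$$

For each $s$, split $a^*x_t$ into four parts: the constant, the terms with $t-l<s-\gamma$, those with $t-l>s+\gamma$, and the rest. By (5), each of the first three contributes at most $C\eta$ plus a negligible amount. Their total over $s$ is $O(m\eta)=o(1)$.

By the Cauchy–Schwarz inequality, the fourth parts contribute in total at most

$$(2\gamma+1)\sum_{l=1}^D\sum_{|j|\le\gamma}\mathsf E\big[|a_l^*V_0|^21\{Z_j\notin\Omega\}\big].$$

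Write $a_l^*V_0=(f1_\Omega)(Z_0)+X$, where $\|f1_\Omega\|\le|a_l|$ and $\|X\|_r\le C|a_l|$ for a fixed $r>2$. By (11) and Hölder's inequality, the sum over $j$ is at most $C(\gamma^{-2}+\gamma\eta^{1-2/r})|a_l|^2$. This proves (13).

By (12) and (13), with probability tending to one,

$$\frac1n\sum_{t\text{ in clean blocks}}|a^*x_t|^2\ge\mathsf E|a^*x_0|^2-o(1)|a|^2\quad\text{for all }a.\tag{14}$$

Since $\mathbf W_0$ has a moment of order greater than two, we may also assume that $|\mathbf W_t|^2\le K$ for $-D\le t\le n$.

*Step 3: comparison.* For $f\in\mathbb V$, let $\Pi f\in\mathbb D_1$ minimise $\|(f-\Pi f)1_\Omega\|$, and put

$$f'=f1_\Omega+(\Pi f)1_{\Omega^c}.$$

The space $\mathbb D_1$ is fixed and $\mu(\Omega^c)\to0$. For large $n$, therefore, $\|\Pi f\|\le2\|f1_\Omega\|$, and $f'=f$ for $f\in\mathbb D_1$. For $h\in\mathbb G$, let $h^\circ=h'-\int h'd\mu$. By (4) and $N\eta\to0$, we have $\|h^\circ-h\|=o(1)\|h\|$ uniformly.

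Given $h\in\mathbb G^d$, define $g_1,\dots,g_D$ by $\tilde g=A\widetilde{h^\circ}$. Since $g_l-h_l^\circ\in\mathbb D$, the function $f_l=h_l+(g_l-h_l')$ belongs to $\mathbb V$ and satisfies $f_l'=g_l$. Also $\sum\|f_l\|^2\le C\sum\|h_l\|^2$.

On clean blocks, $L_t(h)-L_t(h^\circ)$ is a constant. Hence (7) gives $c_0+L_t(h)=a^*x_t$ there, where $a_l^*V_0$ is the centred version of

$$(f_l1_\Omega)(Z_0)+W(Pg_l)1\{|\mathbf W_0|^2\le K\},$$

and $|a_l|^2\le2\|g_l\|^2+\tau\|f_l\|^2$ for $l\ge1$. The difference $Tg_l-a_l^*V_0$ is the centred version of

$$(\Pi f_l)(Z_0)1\{Z_0\notin\Omega\}+W(Pg_l)1\{|\mathbf W_0|^2>K\}.$$

This is a combination, with coefficients $O(\|g_l\|)$, of boundedly many elements of $\mathcal U$. These elements do not depend on $l$, and they tend to zero in $L_r$ for some $r>2$. By (6) and (7), $\mathsf E|a^*x_0|^2\ge|a_0|^2+c\sum\|g_l\|^2$. Thus (14) yields

$$\|c_0+L(h)\|_{2,n}^2\ge c|a_0|^2+c\sum_l\|g_l\|^2-C\tau\sum_l\|h_l\|^2.$$

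By (7) and (3), $\sum\|g_l\|^2\ge cQ(h^\circ)\ge cQ(h)/4$, where we used $\tilde h(\theta)\in\mathbb G$. By (8), the term containing $\tau$ is $o(1)Q(h)$.

Finally, $\|g_l\|\ge\|(I-P)h_l^\circ\|$. The form $\|(I-P)h^\circ\|^2$ on $\mathbb G$ is at least $\|h\|^2/4$ on $\{Ph^\circ=0\}$, a subspace of codimension at most $\dim\mathbb D$. Let $P_n$ be the spectral projection of this form for $[1/4,\infty)$. The min–max principle bounds the dimension of its kernel, and (10) follows.

If $k=0$, then $\mathbb D=\{0\}$, no point is trimmed, and $|a_0|=|c_0|$. ■

### A.4. Proof of Theorem 4.1

Work on the event of Lemma A.6, which depends on $\{Z_t\}$ only. Uniqueness follows from (8) and (10).

Let $m_{l,n}$ be the projection of $m_l$ on $\mathbb G$, and put $r_t=\sum_{l\in S_0}(m_l-m_{l,n})(Z_{t-l})$. Then $\hat m_l-m_{l,n}=\beta_l+\delta_l$, where $\beta_l$ and $\delta_l$ are the components of the least squares fits to $r$ and $\varepsilon$. The fit to $r$ has squared empirical norm at most $\|r\|_{2,n}^2=O_P(\rho_n^2)$.

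The fit to $\varepsilon$ has squared empirical norm $O_P(dN/n)$. Under (A5)(b), this follows by taking the conditional mean. Under (A5)(a), the score vector

$$n^{-1}\sum_t\varepsilon_t\big(1,\mathbf b(Z_{t-1}),\dots,\mathbf b(Z_{t-d})\big),$$

with $\mathbf b$ an orthonormal basis of $\mathbb G$, has mean squared length $O(dN/n)$. The Gram matrix is bounded below by the last claim of Lemma A.6, which gives the same bound. Therefore

$$Q(\beta)=O_P(\rho_n^2),\qquad Q(\delta)+\sum_l\|P_n\delta_l\|^2=O_P(dN/n).\tag{15}$$

For $k=0$ this finishes the proof.

Let $k\ge1$ and $w(\theta)=(\min_s|\theta-\theta_s|+1/d)^{2k}$. By (8), $\int w\|\tilde h\|^2\le CQ(h)$ for $h\in\mathbb G^d$. We claim that

$$\max_l\|h_l\|^2\le Cd^{2k-1}Q(h),\qquad\|\tilde h(\theta)\|^2\le\frac{Cd}{w(\theta)}Q(h).\tag{16}$$

The first bound follows from $\|h_l\|\le(2\pi)^{-1}\int\|\tilde h\|$, the Cauchy–Schwarz inequality and $\int w^{-1}\le Cd^{2k-1}$.

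For the second, take $u\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$, and put $J(\theta)=\sum_lu(l/d)e^{il\theta}$. Then $\tilde h=(2\pi)^{-1}J*\tilde h$. Summation by parts gives $|J(\theta)|\le Cd(1+d|\theta|)^{-k-1}$. Also $w(\theta)\le w(\theta')(1+d|\theta-\theta'|)^{2k}$. Hence $\int|J(\theta-\theta')|^2/w(\theta')\,d\theta'\le Cd/w(\theta)$, and the Cauchy–Schwarz inequality completes (16).

By (15) and (16), $\max_l\|\beta_l\|^2=O_P(d^{2k-1}\rho_n^2)$. It remains to bound $y_l=\langle\delta_l,v\rangle$ for the boundedly many vectors $v$ of an orthonormal basis of $\ker P_n$. The variance bound for a linear functional of a least squares fit, together with (10) and (16), gives

$$\mathsf E\{|\tilde y(\theta)|^2\mid Z\}\le\frac Cn\sup_{c_0,h}\frac{\|\tilde h(\theta)\|^2}{\|c_0+L(h)\|_{2,n}^2}\le\frac{Cd}{n\,w(\theta)}.$$

Since $\max_l|y_l|\le(2\pi)^{-1}\int|\tilde y|$,

$$\mathsf E\{\max_l|y_l|\mid Z\}\le C\sqrt{d/n}\int w^{-1/2}\le C\sqrt{d/n}\,(\log d+d^{k-1}).$$

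This proves the first rate.

For the second rate, put $\Delta(\theta)=\prod_s(1-e^{i(\theta-\theta_s)})^k$, so that $\varphi\ge c|\Delta|^2$. As $\Delta$ has constant term one, $h_l$ is a fixed linear combination of the first $l$ coefficients of $\Delta\tilde h$. Hence $\|h_l\|^2\le C_lQ(h)$ for each fixed $l$, and (15) applies. ■

### A.5. Proofs of Theorems 5.1 and 5.2

By Lemma A.5 and Theorem 4.1,

$$\hat\lambda_l\to\|m_l\|^2>0\ \text{in probability for }l\in S_0,\qquad\max_{l\notin S_0}\hat\lambda_l=O_P(u_n^2).\tag{17}$$

Under the conditions of Theorem 5.1, the lags in $S_0$ therefore rank first with probability tending to one. Their ratios $\hat r_l$ stay away from zero, while all the others are $O_P(u_n^2)=o_P(a_n)$. This proves Theorem 5.1. ■

For Theorem 5.2, form $\tilde a\tilde v$ as in Section A.2, with $u(1/2)=1$ and the critical filter of (A6). By (9), the corresponding additive function has variance $O(d^{1-2k})$. Its component at lag $l^*=\lfloor d/2\rfloor$ is $e^{-il^*\theta_0}\{\tilde v(\theta_0)+o(1)\}$.

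Project each $v_i$ on $\mathbb G$. Since $F$ is bounded, this changes the additive function by one of variance $O(d\cdot d^{-2k})$. Taking real or imaginary parts, we obtain for large $n$ a real $h\in\mathbb G^d$ with

$$\|h_{l^*}\|\ge c,\qquad\mathsf EL_0(h)^2\le Cd^{1-2k}.$$

Condition on $\{Z_t\}$, within the events of Lemmas A.5 and A.6. Let $\mathbf x=(L_t(h))_{t=1}^n$ and $\zeta=\varepsilon^\top\mathbf x/|\mathbf x|^2$. Then $\zeta\sim N(0,\sigma^2/|\mathbf x|^2)$ is independent of $Y-\zeta\mathbf x$. By linearity of the fit, $\hat m_{l^*}=g+\zeta h_{l^*}$ with $g$ independent of $\zeta$.

Put $\lambda^*=1+\max_l\|m_l\|^2$. The sample standard deviation of $h_{l^*}(Z_{t-l^*})$ is at least $c/2$. Given $g$, the event $\hat\lambda_{l^*}\le\lambda^*$ thus confines $\zeta$ to an interval of bounded length. Its conditional probability is at most $2\Phi(C|\mathbf x|)-1$. Concavity of $\Phi$ on $[0,\infty)$ and $\mathsf E|\mathbf x|^2\le Cnd^{1-2k}$ give

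$$P(\hat\lambda_{l^*}\le\lambda^*)\le2\Phi\Big(C\sqrt{n/d^{2k-1}}\Big)-1+o(1).$$

On the complementary event, by (17), the redundant lag $l^*$ outranks every lag in $S_0$, except with probability $o(1)$. Since $\hat r_l$ is nonincreasing, $\hat S$ is an initial segment of the ranking, and so $\hat S\ne S_0$. This proves the stated bound, and with it the necessity of $d^{2k-1}=o(n)$.

Conversely, if $d^{2k-1}=o(n)$ and $\rho_n^2=O(1/n)$, then $u_n\to0$. Theorem 5.1 applies with $a_n=u_n$. ■

### A.6. Proof of Proposition 6.1

(i) Let $\mathcal V_\ell=\{x\in\mathbb R^\ell:\sum_jj^ix_j=0,\ 0\le i<k\}$. A *word* of length $\ell$ is a uniform point of $\mathcal V_\ell\cap[-1,1]^\ell$.

The projection on $\mathcal V_\ell^\perp$ has entries $O(1/\ell)$. For large $\ell$, any two coordinates of a point of $\mathcal V_\ell$ can therefore be prescribed in $[-1,1]$ while all others lie in $[-1/2,1/2]$. The corresponding section of the cube contains a ball of fixed radius. So every pair of coordinates of a word has a density bounded above and below on $[-1,1]^2$.

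Fix such an $\ell\ge2k+3$. Concatenate independent words of equiprobable lengths $\ell$ and $\ell+1$, take the stationary version, and rescale to $[0,1]$. The current word length and position form a finite irreducible aperiodic Markov chain, given which the words are independent. Hence (A1), (A2) and the density condition in (A3) hold.

Words have mean zero, and $\sum_jx_jz^j$ is divisible by $(1-z)^k$. The ordinary spectral density is therefore $O(\theta^{2k})$ at zero. It remains to prove $\varphi(\theta)\ge c|1-e^{i\theta}|^{2k}$.

Suppose $\sum_jh_j(x_j)$ is a.s. constant for a word of length $\ell$. For each $j$, choose two nonzero vectors of $\mathcal V_\ell$ supported on sets of size $k+1$ that meet only in $j$. Their $j$th coordinates are nonzero by the Vandermonde determinant. Differentiating along both, in the sense of distributions, gives $h_j''=0$. So the $h_j$ are affine. Their slopes are orthogonal to $\mathcal V_\ell$, and hence polynomial in $j$ of degree less than $k$.

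The covariance operator of $(h_1,\dots,h_\ell)\mapsto\sum_jh_j(x_j)$, modulo constants, is the identity plus a compact operator. It is thus bounded below on the orthogonal complement of its kernel. The $k$th difference in $j$ annihilates that kernel, so

$$\mathsf{Var}\Big\{\sum_{j=1}^\ell e^{-ij\theta}h(x_j)\Big\}\ge c|1-e^{i\theta}|^{2k}\|h\|^2.$$

Now $\langle F(\theta)h,h\rangle=\lim_m m^{-1}\mathsf{Var}\{\sum_{t=1}^me^{-it\theta}h(Z_t)\}$. Conditioning on the word boundaries bounds this below by a fixed multiple of the left side above, as required.

(ii) Take the series of (i), and put $Z_t'=(1+s_tZ_t)/2$ with independent fair signs $s_t$. The assumptions are preserved. Functions even about $1/2$ are functions of $Z_t$. Odd functions are uncorrelated with all functions of $Z'_s$ for $s\ne t$. The new spectral operator is therefore $F\oplus I$. So $\{Z'_t\}$ has order $k$ and is serially uncorrelated.

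(iii) Mark each integer independently with probability $1/2$. Let $G_t=0$ if $t$ is unmarked, and otherwise let $G_t$ be the distance to the previous mark. Partition $[0,1]$ into intervals of lengths $P(G_0=i)$, $i\ge0$. Given $\{G_t\}$, draw the $Z_t$ independently and uniformly from the intervals indexed by $G_t$.

Then $\mu$ is uniform. Since $(G_t)_{t\ge j}$ is determined by the marks after time $0$ unless $1,\dots,j-1$ are all unmarked, (A1) holds. Compatible events $\{G_0=a\}$ and $\{G_j=b\}$ involve at most one common site, so $f_j\le2$.

The sum $\sum_{j=0}^{d-1}1\{G_j>j\}$ equals one if any of $0,\dots,d-1$ is marked, and zero otherwise. Its variance is at most $2^{-d}$, and its first term has variance $1/4$. Hence $\kappa_d\le2^{2-d}$.

For the lower bound, the residuals $h_t(Z_t)-\mathsf E\{h_t(Z_t)\mid G_t\}$ are uncorrelated with each other and with all functions of $\{G_t\}$. It thus suffices to treat real sums $X=\sum_{t=1}^dh_t(G_t)$, normalised by $h_t(0)=0$.

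The disjoint events that $t$ is the only mark in $\{1,\dots,d\}$ and $G_t=i$ give

$$\sum_t\sum_{i\ge t}P(G_0=i)h_t(i)^2\le2^d\mathsf EX^2.$$

For $1\le i<t$, consider the two configurations of $\{0,\dots,d\}$ with marks $\{0,t-i,t\}$ and $\{0,t-i\}$. Each has probability $2^{-d-1}$, and the values of $X$ on them differ by $h_t(i)$. So $h_t(i)^2\le2^{d+2}\mathsf EX^2$.

Together these give $\sum_t\mathsf{Var}\{h_t(G_t)\}\le5d\,2^d\mathsf EX^2$. Finally, $P(X=0)\ge2^{-d}$ implies $\mathsf{Var}X\ge2^{-d}\mathsf EX^2$. Therefore $\kappa_d\ge4^{-d}/(5d)$. ■
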